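\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Dissipation Law for Nesterov's Method\\ with Fluctuating Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov's method with stepsize $1/L$ and momentum $1-r/k$ converges at the rate $O(1/k^2)$ on $L$-smooth convex functions when $r\ge 3$. We find the law that replaces this rule when $r$ becomes a bounded nonnegative sequence $r_k$ with a limiting distribution $\nu$ of positive mean. Let $\sigma$ be the expected minimum of three independent samples from $\nu$. All schedules with distribution $\nu$ have the dimension-free worst-case rate $O(1/k^2)$ if and only if $\sigma>3$, and the smallest rate exponent among them is exactly $\min\{2,2\sigma/3\}$. If the fluctuations average out within $o(\sqrt k)$ steps, the mean of $\nu$ replaces $\sigma$ in this exponent. The proof rests on a dissipation inequality that compares distant iterates, and such comparisons are unavoidable. For every $\gamma<1$ there is a schedule with rate $O(1/k^2)$ for which no Lyapunov function of the last $k^\gamma$ iterates, valid from arbitrary initial states, certifies any polynomial rate.
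\end{abstract}

\section{Introduction}
A popular explanation of Nesterov's accelerated method \citep{nesterov} is mechanical. The iterates follow a particle in a convex potential, and the momentum $\beta_k=1-r/k$ supplies a friction that fades with time. The error is $O(1/k^2)$ when $r\ge3$ \citep{su,chambolle}, and $O(k^{-2r/3})$ when $r<3$ \citep{acr,aad20}. \citet{hu} made the energy picture systematic by means of dissipativity theory \citep{willems}. To each momentum schedule they attach an infinite family of small linear matrix inequalities (LMIs), every solution of which gives a Lyapunov function and a rate. Their test accepts any schedule as input, but it is only a sufficient condition. This leaves two questions. Which schedules dissipate enough energy to accelerate? And does acceleration always come with a Lyapunov function of this kind?

Two lines of work bear on these questions. The first studies general damping by hand. The closest result is due to \citet{cabot}, who prove a rate for any schedule whose tail sums $t_k=1+\sum_{j\ge k}\beta_k\cdots\beta_j$ satisfy $t_{k+1}^2-t_k^2\le t_{k+1}$ at every step. For constant $r\le 3$, the exponent $2r/3$ is attained in continuous time by $f(x)=|x|$ \citep{aad18}. Oscillators with on--off friction have been studied with a view to asymptotic stability \citep{pucci,haraux}. The second line automates the search for Lyapunov functions \citep{fazlyab,tvl,bach}. Some of these searches are exhaustive within a class of candidates, but an empty class says nothing about the true rate.

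In this paper, we answer both questions for schedules whose damping numbers $r_k=k(1-\beta_k)$ are bounded and have a limiting distribution $\nu$ of positive mean. The stepsize is $1/L$, the dimension is unrestricted, and no regularity in $k$ is assumed. We prove that all schedules with distribution $\nu$ accelerate if and only if
\[
\Ex\min\{r,r',r''\}>3,\qquad r,r',r''\ \text{independent with distribution }\nu .
\]
We also find the exact exponent of the worst such schedule. The mean of $\nu$ is the relevant statistic when the fluctuations average out within $o(\sqrt k)$ steps, and this power of $k$ cannot be increased. The second question has a negative answer. Some of these schedules accelerate although neither the LMIs of \citet{hu} nor any Lyapunov function of the last $k^{0.99}$ iterates, valid from arbitrary initial states, certifies a polynomial rate.

The mechanism is a property of convex potentials. A particle can evade friction only by moving slowly while the friction acts, and convexity limits how long it can linger. Over long times, any fraction $\delta$ of the time carries at least a fraction $\delta^3$ of the accumulated kinetic energy.

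Recent exact analyses and lower bounds for momentum methods address other questions. \citet{pokutta} treat the asymptotic rate of Nesterov's method under strong convexity, \citet{yang} the remainder in the $o(1/k^2)$ rate for constant $r>3$, and \citet{ma} predetermined schedules for the Heavy-ball method.

\section{Preliminaries}

\subsection{Notation}
The objective $f$ is convex and $L$-smooth on a real Hilbert space and has a minimizer $x_\star$. After scaling and translating, we take $L=1$, $x_\star=0$ and $f(x_\star)=0$. Nesterov's method starts from $x_{-1}=x_0$ and iterates
\begin{equation}\label{eq:nag}
y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\nabla f(y_k).
\end{equation}
Its velocity, kinetic energy and total energy are
\[
v_k:=x_k-x_{k-1},\qquad K_k:=\tfrac12\norm{v_k}^2,\qquad E_k:=f(x_k)+K_k .
\]
The worst-case error $e_N$ is the supremum of $f(x_N)/\norm{x_0}^2$ over all such $f$ and all $x_0\neq0$. Restricting $f$ to the span of the iterates shows that dimension $N+1$ suffices. A schedule \emph{accelerates} if $e_N=O(1/N^2)$. Its \emph{exponent} is $\sup\{p: e_N=O(N^{-p})\}$. The exponent is at most $2$, because every method that moves in the span of its gradients has $e_N\ge 3/(32(N+1)^2)$ \citep[Theorem 2.1.7]{nesterov}.

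\subsection{Momentum Schedules}
\begin{defn}
A \emph{schedule} is a sequence $\beta_k\in[0,1]$ whose damping numbers $r_k:=k(1-\beta_k)$ are bounded by some $M$. It \emph{has distribution} $\nu$ if the empirical distribution of $r_1,\dots,r_N$ converges weakly to $\nu$. It \emph{averages rapidly} if, in addition, the indices can be cut into consecutive blocks such that the block starting at $k$ has length $o(\sqrt k)$ and the block averages of the damping numbers converge to the mean of $\nu$.
\end{defn}

Periodic damping numbers average rapidly. So do bounded i.i.d.\ ones, almost surely, by Hoeffding's inequality on blocks of length $\lceil k^{1/4}\rceil$.

Throughout, $\nu$ is a probability measure on $[0,M]$ with positive mean, and $Q:[0,1]\to[0,M]$ is its nondecreasing quantile function. Three statistics will appear:
\begin{equation}\label{eq:stats}
\bar r:=\int_0^1Q(u)\,du,\qquad
\sigma:=3\int_0^1(1-u)^2Q(u)\,du=\int_0^M\nu\big((u,M]\big)^3du,\qquad
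\tau:=3\int_0^{1/3}Q(u)\,du .
\end{equation}
They are the mean, the expected minimum of three samples, and the mean of the lowest third. Note that $\sigma\le\bar r$, and that $\sigma$ is weakly continuous in $\nu$.

For $0<a<1$, a \emph{wave of order $a$} is a schedule such that
\begin{equation}\label{eq:wave}
r_k=Q\big(1-2\dist(k^a,\mathbb Z)\big)\qquad\text{for all large }k.
\end{equation}
Since $k^a$ is equidistributed modulo any period and $Q$ is Riemann integrable, a wave has distribution $\nu$. Near step $k$, one period takes about $k^{1-a}/a$ steps. Using the periods as blocks shows that a wave averages rapidly when $a>\frac12$. We call it \emph{slow} when $a<\frac12$.

\subsection{Dissipativity for Nesterov's Method}
Regard $w_k=\nabla f(y_k)$ as an input that drives the state $\xi_k=(x_k,x_{k-1})$. \citet[\S4.2]{hu} use the two supply rates
\begin{equation}\label{eq:supply}
\begin{aligned}
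S_k^1&:=\ip{w_k}{x_k-y_k}+\tfrac12\norm{w_k}^2\le f(x_k)-f(x_{k+1}),\\
S_k^2&:=\ip{w_k}{-y_k}+\tfrac12\norm{w_k}^2\le -f(x_{k+1}).
\end{aligned}
\end{equation}
They look for quadratic storage functions $V_k\ge0$ and nondecreasing weights $\mu_k\ge 0$ such that
\begin{equation}\label{eq:DI}
V_{k+1}(\xi_{k+1})-V_k(\xi_k)\le\mu_kS_k^1+(\mu_{k+1}-\mu_k)S_k^2
\end{equation}
for all states and inputs. This is one LMI for each $k$. It makes $V_k(\xi_k)+\mu_kf(x_k)$ nonincreasing, which certifies the rate $O(1/\mu_k)$.

The bounds \eqref{eq:supply} compare $x_{k+1}$ with $x_k$ and with $x_\star$. We will need the standard version with a free comparison point.

\begin{lem}\label{lem:basic}
Fix a point $z$ and let $D_k:=\frac12\norm{x_k-z}^2$. Every trajectory of \eqref{eq:nag} satisfies
\begin{align}
E_{k+1}&\le E_k-(1-\beta_k^2)K_k-\tfrac12\norm{\nabla f(x_{k+1})}^2,\label{eq:energy}\\
D_{k+1}-D_k&\le\beta_k(D_k-D_{k-1})+2K_k+K_{k+1}-E_{k+1}+f(z).\label{eq:virial}
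\end{align}
\end{lem}
\begin{proof}
Put $w=\nabla f(y_k)$ and $w'=\nabla f(x_{k+1})$. Co-coercivity gives
\[
f(y_k)\ge f(x_{k+1})+\ip{w'}{w}+\tfrac12\norm{w-w'}^2=f(x_{k+1})+\tfrac12\norm w^2+\tfrac12\norm{w'}^2.
\]
Combining this with $f(z)\ge f(y_k)+\ip{w}{z-y_k}$ yields
\[
f(x_{k+1})+D_{k+1}+\tfrac12\norm{w'}^2\le f(z)+\tfrac12\norm{y_k-z}^2 .
\]
The choice $z=x_k$ gives \eqref{eq:energy}. For \eqref{eq:virial}, substitute $\frac12\norm{y_k-z}^2=(1+\beta_k)D_k-\beta_kD_{k-1}+\beta_k(1+\beta_k)K_k$.
\end{proof}

\subsection{Example: Intermittent Damping}\label{sec:example}
Let $r_k=r$ on a set of indices of density $\delta>0$, and let $\beta_k=1$ elsewhere. Then
\[
\bar r=\delta r,\qquad \sigma=\delta^3r,\qquad \tau=(3\delta-2)_+\,r .
\]
For $\delta=\frac12$, the results below say the following. Damping every other step accelerates when $r>6$. Every pattern of density $\frac12$ accelerates when $r>24$. At $r=16$, the alternating pattern has exponent $2$ and a slow wave has exponent $4/3$. For a slow wave, \eqref{eq:DI} certifies no polynomial rate, however large $r$ is.

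\section{Dissipativity for Fluctuating Momentum}

\subsection{Dissipation over a Window}
By \eqref{eq:energy}, friction removes about $2r_kK_k/k$ units of energy at step $k$. We must limit the extent to which $K_k$ can be small precisely when $r_k$ is large. Given $\eta\in(0,1)$ and an index $n$, define a window and its energy loss by
\[
\ell:=\lfloor\eta n\rfloor,\qquad I:=\{n,\dots,n+\ell-1\},\qquad \Delta:=E_n-E_{n+\ell}.
\]
The key observation is that the total energy changes little in a window, so an iterate with high speed has a low objective value. Such an iterate is a good comparison point.

\begin{lem}\label{lem:excursion}
If $i<j$ belong to $I$ and $K_i,K_j\ge\lambda$, then
\[
\sum_{i<k<j}(\lambda-3K_k)\le 2E_n+(j-i-1)(\Delta+2M\eta E_n).
\]
\end{lem}
\begin{proof}
Let $z$ be $x_i$ or $x_j$, so that $f(z)\le E_n-\lambda$, and let $i<k<j$. All velocities in $I$ have norm at most $\sqrt{2E_n}$. Hence $|D_k-D_{k-1}|=|\ip{v_k}{\frac12(x_k+x_{k-1})-z}|\le2\ell E_n$. Since $1-\beta_k\le M/n$, inequality \eqref{eq:virial} gives
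\[
D_{k+1}-2D_k+D_{k-1}\le u_k:=2K_k+K_{k+1}-\lambda+\Delta+2M\eta E_n .
\]
For $z=x_i$ we have $D_i=0$, $D_{i+1}=K_{i+1}$ and $D_j\ge0$. For $z=x_j$ we have $D_j=0$, $D_{j-1}=K_j$ and $D_i\ge0$. Summing twice, forward in the first case and backward in the second, we obtain
\[
0\le(j-i)K_{i+1}+\sum_{i<k<j}(j-k)u_k,\qquad 0\le(j-i)K_j+\sum_{i<k<j}(k-i)u_k .
\]
Add these and divide by $j-i$. The kinetic terms total $3\sum_{i<k<j}K_k+2K_j$, and $K_j\le E_n$.
\end{proof}

Up to error terms, an excursion of the kinetic energy below a level $\lambda$ therefore has average height at least $\lambda/3$. The next lemma uses all levels at once. Its proof follows the pattern of sharp rearrangement bounds for Muckenhoupt weights \citep{bsw}.

\begin{lem}\label{lem:cube}
Let $X\ge0$ be a random variable with essential supremum $X_{\max}<\infty$. Define
\[
\psi(\lambda):=\Ex\big[(\lambda-3X)\one_{X<\lambda}\big],\qquad \mathcal E:=\int_0^{X_{\max}}\psi(\lambda)_+\,d\lambda .
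\]
Then every event $S$ of probability $\delta$ satisfies $\Ex[X\one_S]\ge\delta^3\,\Ex X-\sqrt{\mathcal E}$.
\end{lem}
\begin{proof}
Set $m=\Ex X$ and $\lambda_0=3m\delta^2$. If $\lambda_0\le\sqrt{\mathcal E}$, the claimed lower bound is nonpositive. Assume $\lambda_0>\sqrt{\mathcal E}$.

The function $\Phi(\lambda)=\Ex(\lambda-X)_+$ is Lipschitz and satisfies $\psi=3\Phi-2\lambda\Phi'$ almost everywhere. Thus $(\lambda^{-3/2}\Phi)'=-\frac12\lambda^{-5/2}\psi$. Let $\lambda_1=\max\{X_{\max},3m\}$. For $X_{\max}<\lambda\le\lambda_1$ we have $\psi(\lambda)=\lambda-3m\le0$. Moreover $\Phi(\lambda_1)=\lambda_1-m$, and $\lambda^{-3/2}(\lambda-m)$ is largest at $\lambda=3m$. Integration from $\lambda_0$ to $\lambda_1$ now gives
\[
\Phi(\lambda_0)\le\lambda_0^{3/2}\frac{2m}{(3m)^{3/2}}+\frac{\mathcal E}{2\lambda_0}\le2m\delta^3+\sqrt{\mathcal E}.
\]
Finally, $X\ge\lambda_0-(\lambda_0-X)_+$ implies $\Ex[X\one_S]\ge3m\delta^3-\Phi(\lambda_0)$.
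\end{proof}

Applying Lemma~\ref{lem:cube} to the sets $\{k:r_k>u\}$ and integrating over $u$ produces the cube in \eqref{eq:stats}. The resulting dissipation inequality is the following.

\begin{lem}\label{lem:window}
Consider a schedule with distribution $\nu$. Let $s=\sigma$, or let $s=\bar r$ if the schedule averages rapidly. For every $\varepsilon\in(0,1)$ there are $\eta\in(0,\varepsilon)$ and $n_0$, depending only on $\varepsilon$ and the schedule, such that for all $f$, $x_0$ and $n\ge n_0$,
\begin{equation}\label{eq:window}
\sum_{k\in I}r_kK_k\ \ge\ s\sum_{k\in I}K_k-\varepsilon(\ell E_n+n\Delta).
\end{equation}
\end{lem}
\begin{proof}
The main difficulty is that Lemma~\ref{lem:excursion} does not cover excursions cut off by the ends of a window. We subdivide $I$ at a scale where these are negligible. The details are in Section~\ref{app:window} of the supplementary material.
\end{proof}

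\subsection{Dissipativity for Sublinear Rates}
Inequality \eqref{eq:window} allows us to build a Lyapunov function that decreases from one window to the next. It need not decrease within a window.

\begin{thm}\label{thm:upper}
Consider a schedule with distribution $\nu$. Let $s=\sigma$, or let $s=\bar r$ if the schedule averages rapidly. Then $e_N=O(N^{-p})$ for every $p\in(0,2]$ with $p<2s/3$. In particular, the schedule accelerates if $s>3$.
\end{thm}
\begin{proof}
All constants and thresholds in this proof are independent of $f$ and $x_0$. Set $c=\bar r+1-p$. Since $\bar r\ge s>3p/2\ge2p-1$, we have $c>p$. Hence we can fix $\Lambda$ with
\begin{equation}\label{eq:Lambda}
\max\Big\{\frac3{2s},\frac1c\Big\}<\Lambda<\frac1p .
\end{equation}
Define a weighted version of the tail sums of \citet{cabot}:
\[
c_k:=c\,k^{p-2},\qquad \Gamma_k:=\sum_{j\ge k}c_j\prod_{i=k}^{j-1}\beta_i,\qquad\text{so that}\quad\Gamma_k=\beta_k\Gamma_{k+1}+c_k .
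\]
We have $\sum_{i\le k}(r_i-\bar r)=o(k)$ and $\log\beta_i=-r_i/i+O(i^{-2})$. Summation by parts gives
\[
\log\prod_{i=k}^{j-1}\beta_i=-\bar r\log\frac jk+o(1)\Big(1+\log\frac jk\Big)
\]
as $k\to\infty$, uniformly in $j\ge k$. Thus $\Gamma_k$ is finite, and dominated convergence shows that $\Gamma_k/k^{p-1}\to c\int_1^\infty u^{p-2-\bar r}du=1$.

Take $z=0$ in Lemma~\ref{lem:basic}, and define
\[
Z_k:=\Gamma_k(D_k-D_{k-1})+c_kD_{k-1},\qquad \mathcal V_k:=\Lambda k^pE_k+Z_k .
\]
Since $D_k-D_{k-1}\ge\ip{x_{k-1}}{v_k}$, completing the square gives $Z_k\ge-\Gamma_k^2K_k/c_k$. By \eqref{eq:Lambda}, there is $c'>0$ with
\begin{equation}\label{eq:positive}
\mathcal V_k\ge c'k^pE_k\qquad\text{for all large }k.
\end{equation}
Since $c_k$ is nonincreasing, \eqref{eq:virial} and the recursion for $\Gamma_k$ give
\begin{equation}\label{eq:Z}
Z_{k+1}-Z_k\le\Gamma_{k+1}(2K_k+K_{k+1}-E_{k+1}).
\end{equation}

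Take $\varepsilon$ and $\eta$ as in Lemma~\ref{lem:window}, let $n$ be large, and write $\Theta=\ell E_n+n\Delta$. For $k\in I$ we have $|\Gamma_{k+1}/n^{p-1}-1|\le2\eta$ and $E_{k+1}\ge E_n-\Delta$, and the bracket in \eqref{eq:Z} has modulus at most $3E_n$. Summing over $I$, we find
\[
n^{1-p}(Z_{n+\ell}-Z_n)\le3\sum_{k\in I}K_k-\ell E_n+O(\varepsilon)\Theta .
\]
Next, \eqref{eq:energy} gives $\sum_Ir_kK_k\le\frac12(1+2\eta)n\Delta$. Together with \eqref{eq:window}, this yields
\[
3\sum_{k\in I}K_k\le\frac3{2s}\,n\Delta+O(\varepsilon)\Theta .
\]
Finally, $n^{1-p}\big((n+\ell)^pE_{n+\ell}-n^pE_n\big)\le p(1+\eta)\ell E_n-n\Delta$. Combining the three estimates,
\[
n^{1-p}(\mathcal V_{n+\ell}-\mathcal V_n)\le-(1-\Lambda p)\,\ell E_n-\Big(\Lambda-\frac3{2s}\Big)n\Delta+O(\varepsilon)\Theta .
\]
By \eqref{eq:Lambda}, the right-hand side is nonpositive once $\varepsilon$ is small.

So $\mathcal V$ is nonincreasing along $n_{i+1}=n_i+\lfloor\eta n_i\rfloor$, for a fixed large $n_0$. From $E_k\le E_0\le\frac12\norm{x_0}^2$ we get $\norm{x_k}\le(k+1)\norm{x_0}$, and therefore $\mathcal V_{n_0}=O(\norm{x_0}^2)$. Now \eqref{eq:positive} gives $E_{n_i}=O(n_i^{-p}\norm{x_0}^2)$. Monotonicity of $E_k$ extends the bound to all indices.
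\end{proof}

\section{Tightness of the Dissipation Inequality}

\subsection{Worst-case Trajectories}
To prove lower bounds, we design a trajectory first and fit a function to it afterwards, as in performance estimation \citep{thg}. The trajectory has two orthogonal parts. A slow oscillation $z$ stays in phase with the damping. A much faster rotation with speed $h$ carries some of the energy and gives slack in the convexity inequalities. Rotations also underlie the Heavy-ball counterexamples of \citet{goujaud}.

\begin{defn}
A \emph{profile} is a pair of smooth $2$-periodic functions $z,h:\R\to\R$ with $h>0$, such that $\kappa:=\frac12(z'^2+h^2)$ satisfies
\begin{equation}\label{eq:profile}
0<1-\kappa<h^2-zz''.
\end{equation}
It is \emph{convex} if $h$ is constant and there is a convex $C^1$ function $U$, minimal at $0$, with $z''=-U'(z)$ and $1-\kappa=U(z)$.
\end{defn}

The function $\kappa$ is the kinetic share of the energy. For points $x_k$, slopes $g_k$ and values $\phi_k$, we write
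\[
B_{jk}:=\phi_j-\phi_k-\ip{g_k}{x_j-x_k}.
\]
We add an index $\star$ with $x_\star=g_\star=0$ and $\phi_\star=0$. Suppose that $B_{jk}\ge0$ on a set of indices containing $\star$, and let $\phi(x)=\sup_k\{\phi_k+\ip{g_k}{x-x_k}\}$ over that set. Then $\phi(x_k)=\phi_k$ and $g_k\in\partial\phi(x_k)$. The Moreau envelope $f(y)=\min_x\{\phi(x)+\frac12\norm{x-y}^2\}$ is convex and $1$-smooth, has minimum $f(0)=0$, and satisfies
\begin{equation}\label{eq:moreau}
\nabla f(x_k+g_k)=g_k,\qquad f(x_k+g_k)=\phi_k+\tfrac12\norm{g_k}^2,\qquad f(x_k)\ge\phi_k-\tfrac12\norm{g_k}^2 .
\end{equation}

\begin{lem}\label{lem:construct}
Fix a schedule, a profile, and numbers $0<a<\frac12$ and $0<\gamma<1-a$. Suppose that
\[
p:=\lim_{N\to\infty}\frac2N\sum_{k\le N}r_k\kappa(k^a)
\]
exists and is positive. Then there are $c>0$, vectors $x_k,g_k$ in a Hilbert space, and numbers $\phi_k$ such that for all large $k$:
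\begin{enumerate}
\item[(i)] $x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-g_{k+1}$;
\item[(ii)] $\phi_k-\frac12\norm{g_k}^2\ge ck^{-p}$ and $\phi_k\le\ip{g_k}{x_k}$;
\item[(iii)] $B_{jk}\ge0$ whenever $|j-k|\le k^\gamma$.
\end{enumerate}
If the profile is convex, there are also a convex $1$-smooth $f$ on a Hilbert space, with minimum $f(0)=0$, and a point $x_0$ such that the iterates \eqref{eq:nag} satisfy $f(x_k)\ge ck^{-p}$ for all large $k$.
\end{lem}
\begin{proof}
The trajectory is given by an explicit formula. It is verified in Section~\ref{app:construct} of the supplementary material.
\end{proof}

\begin{thm}\label{thm:lower}
Consider a schedule with distribution $\nu$. Let $s=\bar r$, or let $s=\sigma$ if the schedule is a slow wave. For every $q>2s/3$ there are a convex $1$-smooth $f$ on a Hilbert space, with minimum $f(0)=0$, and a point $x_0$ such that $f(x_k)\ge k^{-q}$ for all large $k$.
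\end{thm}
\begin{proof}
It suffices to find a convex profile with $p<q$. Positivity of $p$ is automatic, because $\min\kappa>0$ and $\bar r>0$.

For $s=\bar r$, take $z=0$, a constant $\kappa\in(\frac13,1)$, and $U=1-\kappa$. Then \eqref{eq:profile} holds and $p=2\bar r\kappa$ for any $a$. Let $\kappa$ approach $\frac13$.

For a slow wave of order $a$, we smooth the motion in the potential $|x|$. Let $\theta$ be a smooth even function with $\theta(u+1)=-\theta(u)$ and $\theta(0)=1$ that is nonincreasing on $[0,1]$. Fix $h\in(0,1)$, and solve
\[
z''=-G\theta,\qquad z'(0)=0,\qquad z(\tfrac12)=0,
\]
where $G>0$ is chosen so that $\frac12z'(\frac12)^2=1-h^2$. Then $z$ is even, satisfies $z(u+1)=-z(u)$, and is strictly decreasing on $[0,1]$. Hence $G\theta=U'(z)$ for a convex $C^1$ function $U$ with $U'(0)=0$ and $U(0)=h^2/2$. Conservation of $\frac12z'^2+U(z)$ gives $1-\kappa=U(z)>0$. Convexity gives $U(z)\le U(0)+zU'(z)<h^2-zz''$. So $(z,h)$ is a convex profile.

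Now let $h\to0$ and let $\theta$ tend to the square wave $\operatorname{sign}\cos\pi u$ in $L^1[0,1]$. Then $\kappa(u)\to(2\dist(u,\mathbb Z))^2$ uniformly. By \eqref{eq:wave} and equidistribution,
\[
p\to2\int_0^1Q(1-u)u^2\,du=\frac{2\sigma}3.\qedhere
\]
\end{proof}

The upper and lower bounds combine into the main result.

\begin{thm}\label{thm:main}
Let $\nu$ be a distribution on $[0,M]$ with positive mean.
\begin{enumerate}
\item The exponent of every schedule with distribution $\nu$ lies between $\min\{2,2\sigma/3\}$ and $\min\{2,2\bar r/3\}$.
\item Every slow wave attains the lower value, and every rapidly averaging schedule attains the upper value.
\item All schedules with distribution $\nu$ accelerate if and only if $\sigma>3$.
\end{enumerate}
\end{thm}
\begin{proof}
Exponents are nonnegative, since $e_N\le\frac12$ by \eqref{eq:energy}. Theorems~\ref{thm:upper} and~\ref{thm:lower} then give everything except the case $\sigma=3$ of part 3.

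In that case, let $r_k$ be a slow wave and $N_0=1$. We set $r_k'=\frac j{j+1}r_k$ for $N_{j-1}\le k<N_j$ and choose the $N_j$ inductively. If the factor $\frac j{j+1}$ were kept forever, we would get a slow wave for a rescaled distribution with $\sigma<3$. By Theorem~\ref{thm:lower}, that schedule has $N_j^2e_{N_j}\ge j$ for some $N_j>N_{j-1}$. Later changes to the schedule do not affect $e_{N_j}$. Thus $r_k'$ does not accelerate. It has distribution $\nu$ because $r_k'-r_k\to0$.
\end{proof}

\begin{rem}
Individual schedules with $\sigma=3$ may accelerate, as the classical choice $r_k=3$ does. Part 2 also locates the time scale on which averaging fails. The exponent of a wave is governed by $\sigma$ for every $a<\frac12$ and by $\bar r$ for every $a>\frac12$.
\end{rem}

\subsection{Limits of Local Lyapunov Functions}
Lemma~\ref{lem:excursion} compares iterates that may be a full period apart. We now show that shorter comparisons cannot replace it.

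\begin{defn}\label{def:local}
Let $0\le\gamma<1$ and $j_k:=k-2-\lfloor k^\gamma\rfloor$. A \emph{Lyapunov certificate with memory $k^\gamma$} and weights $\mu_k\ge0$ is a sequence of real-valued functions $\mathcal W_k$ of the data $(y_j,\nabla f(y_j),f(y_j))$, $j_k\le j<k$, such that
\[
\mathcal W_{k+1}\le\mathcal W_k\qquad\text{and}\qquad\mathcal W_k\ge\mu_kf(x_k).
\]
These inequalities must hold for all large $k$, all normalized $f$, and all runs of steps $j_k,\dots,k$ of \eqref{eq:nag} from an arbitrary state at time $j_k$.
\end{defn}

Validity from arbitrary states is the usual requirement in automated searches \citep{tvl,bach}. Here the functions $\mathcal W_k$ need not be quadratic, and the memory may grow.

\begin{thm}\label{thm:local}
Consider a slow wave of order $a$, and let $0\le\gamma<1-a$. Suppose that $\mu_k$ are the weights of a Lyapunov certificate with memory $k^\gamma$, or the weights of a solution of \eqref{eq:DI} with nonnegative storage functions. Then $\mu_k=O(k^q)$ for every $q>2\tau/3$.
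\end{thm}
\begin{proof}
Choose a smooth $1$-periodic $\kappa_0$ with values in $(0,1)$ and mean $m>\frac13$ that is close in $L^1[0,1]$ to the indicator of $\{u:\dist(u,\mathbb Z)>\frac13\}$. Let $\zeta$ be a periodic solution of $\zeta''=3(\kappa_0-m)$. Put $z=R+\zeta/R$ and $h=\sqrt{2\kappa_0}$. As $R\to\infty$,
\[
\kappa\to\kappa_0,\qquad h^2-zz''-(1-\kappa)\to3m-1>0
\]
uniformly. So $(z,h)$ is a profile for large $R$, and its $p$ can be made arbitrarily close to $2\int_0^{1/3}Q=2\tau/3$. Arrange that $p<q$, and apply Lemma~\ref{lem:construct} with a memory exponent in $(\gamma,1-a)$.

For each large $k$, properties (ii) and (iii) give $B\ge0$ on the indices $j_k+1,\dots,k+1$ and $\star$. By (i) and \eqref{eq:moreau}, steps $j_k,\dots,k$ form a run of \eqref{eq:nag} on some convex $1$-smooth function. The function depends on $k$, but the data $(y_j,g_{j+1},\phi_{j+1}+\frac12\norm{g_{j+1}}^2)$ do not. Evaluated on these data, $\mathcal W_k$ is eventually nonincreasing and at least $c\mu_kk^{-p}$. Hence $\mu_k=O(k^p)$.

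For \eqref{eq:DI}, take $w_k=g_{k+1}$. The inequalities $B_{k,k+1}\ge0$ and $B_{\star,k+1}\ge0$ imply \eqref{eq:supply} with $\phi_k$ in place of $f(x_k)$. So $V_k(\xi_k)+\mu_k\phi_k$ is eventually nonincreasing, and again $\mu_k=O(k^p)$.
\end{proof}

\begin{cor}
For every $\gamma\in[0,1)$ there is a schedule with $e_N=O(1/N^2)$ for which neither \eqref{eq:DI} nor any Lyapunov certificate with memory $k^\gamma$ certifies a rate $O(k^{-q})$ with $q>0$.
\end{cor}
\begin{proof}
In Section~\ref{sec:example}, take $\delta=\frac12$, $r=25$, and a wave of order $a<\min\{\frac12,1-\gamma\}$. Then $\sigma>3$ and $\tau=0$.
\end{proof}

\section{Continuous-time Dissipation Inequality}
Without friction and in continuous time, Lemma~\ref{lem:excursion} becomes an exact dissipation inequality. Let $f$ be convex and differentiable on $\R^d$ with minimum $f(0)=0$, and let $Y$ solve
\begin{equation}\label{eq:ode}
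\ddot Y+\nabla f(Y)=0 .
\end{equation}
Write $K=\frac12\norm{\dot Y}^2$. The energy $E=K+f(Y)$ is constant. The classical virial argument shows that on a bounded trajectory, $K$ averages at least $E/3$ in the long run. The next theorem extends this to subsets of time.

\begin{thm}
For $0<\lambda\le E$, let $\Pi_\lambda$ be the projection onto $\{f\le E-\lambda\}$, and let $V_\lambda:=\ip{Y-\Pi_\lambda Y}{\dot Y}$. Then
\begin{equation}\label{eq:DIcont}
\dot V_\lambda\le(3K-\lambda)\one_{K<\lambda}\qquad\text{almost everywhere.}
\end{equation}
If $Y$ is bounded and $S\subset[0,\infty)$ is a measurable set of asymptotic density $\delta$, then
\[
\liminf_{T\to\infty}\frac1T\int_{S\cap[0,T]}K\,dt\ \ge\ \frac{\delta^3}3E .
\]
The constant $\delta^3/3$ is best possible.
\end{thm}
\begin{proof}
The function $V_\lambda$ is locally Lipschitz in time. It vanishes on $\{K\ge\lambda\}$, so its derivative vanishes almost everywhere on that set. The map $y\mapsto y-\Pi_\lambda y$ is nonexpansive, so elsewhere
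\[
\dot V_\lambda\le\norm{\dot Y}^2-\ip{Y-\Pi_\lambda Y}{\nabla f(Y)}\le2K+f(\Pi_\lambda Y)-f(Y)\le3K-\lambda .
\]
Now let $X=K(t)$ with $t$ uniform on $[0,T]$. Since $|V_\lambda|\le\sqrt{2E}\sup\norm Y$, integrating \eqref{eq:DIcont} shows that $\mathcal E=O(1/T)$ in Lemma~\ref{lem:cube}. Likewise, $\frac d{dt}\ip Y{\dot Y}\le3K-E$ gives $\Ex X\ge E/3-O(1/T)$. Lemma~\ref{lem:cube} yields the bound.

For the potentials $U-U(0)$ in the proof of Theorem~\ref{thm:lower}, the ratio $K/E$ tends uniformly to $(2\dist(t,\mathbb Z))^2$. The set $S=\{t:2\dist(t,\mathbb Z)\le\delta\}$ gives equality in the limit.
\end{proof}

The storage function $V_\lambda$ is indefinite, and it depends on an entire sublevel set of $f$. This information is not available to the certificates of Definition~\ref{def:local}.

\section{Conclusion and Future Work}
For bounded damping numbers with a limiting distribution of positive mean, the expected minimum of three samples decides whether Nesterov's method accelerates regardless of their order. Energy dissipation accounts for the exact exponent of the worst order, provided that the balance is taken over whole excursions of the kinetic energy. Lyapunov functions with shorter memory can miss the acceleration entirely.

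Several cases remain open. We determined the exponent of an individual schedule when it is a slow wave, when it averages rapidly, and when the two bounds in Theorem~\ref{thm:main} coincide. A formula for every schedule would have to describe the transition at period $\sqrt k$. Our assumptions also exclude infinitely many restarts, which make $r_k$ unbounded, and schedules without a limiting distribution. Finally, Lemma~\ref{lem:excursion} holds along each trajectory separately, so it may help in the analysis of rules that choose the momentum by feedback.

\begin{thebibliography}{99}
\bibitem[Apidopoulos et~al.(2018)]{aad18}
Apidopoulos, V., Aujol, J.-F., and Dossal, C. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. \emph{SIAM Journal on Optimization}, 28(1), 2018.

\bibitem[Apidopoulos et~al.(2020)]{aad20}
Apidopoulos, V., Aujol, J.-F., and Dossal, C. Convergence rate of inertial forward--backward algorithm beyond Nesterov's rule. \emph{Mathematical Programming}, 180, 2020.

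\bibitem[Attouch \& Cabot(2018)]{cabot}
Attouch, H. and Cabot, A. Convergence rates of inertial forward-backward algorithms. \emph{SIAM Journal on Optimization}, 28(1), 2018.

\bibitem[Attouch et~al.(2019)]{acr}
Attouch, H., Chbani, Z., and Riahi, H. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 25, 2019.

\bibitem[Bojarski et~al.(1992)]{bsw}
Bojarski, B., Sbordone, C., and Wik, I. The Muckenhoupt class $A_1(\R)$. \emph{Studia Mathematica}, 101(2), 1992.

\bibitem[Chambolle \& Dossal(2015)]{chambolle}
Chambolle, A. and Dossal, C. On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''. \emph{Journal of Optimization Theory and Applications}, 166(3), 2015.

\bibitem[Fazlyab et~al.(2018)]{fazlyab}
Fazlyab, M., Ribeiro, A., Morari, M., and Preciado, V.~M. Analysis of optimization algorithms via integral quadratic constraints: Nonstrongly convex problems. \emph{SIAM Journal on Optimization}, 28(3), 2018.

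\bibitem[Goujaud et~al.(2023)]{goujaud}
Goujaud, B., Taylor, A., and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem[Haraux et~al.(2005)]{haraux}
Haraux, A., Martinez, P., and Vancostenoble, J. Asymptotic stability for intermittently controlled second-order evolution equations. \emph{SIAM Journal on Control and Optimization}, 43(6), 2005.

\bibitem[Hu \& Lessard(2017)]{hu}
Hu, B. and Lessard, L. Dissipativity theory for Nesterov's accelerated method. In \emph{ICML}, 2017.

\bibitem[Ma \& Zhang(2026)]{ma}
Ma, J. and Zhang, J. A lower bound for the Heavy-Ball method on smooth convex functions. arXiv:2609.08656, 2026.

\bibitem[Nesterov(2003)]{nesterov}
Nesterov, Y. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2003.

\bibitem[Pokutta \& Stellato(2026)]{pokutta}
Pokutta, S. and Stellato, B. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

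\bibitem[Pucci \& Serrin(1994)]{pucci}
Pucci, P. and Serrin, J. Asymptotic stability for intermittently controlled nonlinear oscillators. \emph{SIAM Journal on Mathematical Analysis}, 25(3), 1994.

\bibitem[Su et~al.(2016)]{su}
Su, W., Boyd, S., and Cand\`es, E. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. \emph{Journal of Machine Learning Research}, 17(153), 2016.

\bibitem[Taylor \& Bach(2019)]{bach}
Taylor, A. and Bach, F. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. In \emph{COLT}, 2019.

\bibitem[Taylor et~al.(2017)]{thg}
Taylor, A., Hendrickx, J., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.

\bibitem[Taylor et~al.(2018)]{tvl}
Taylor, A., Van Scoy, B., and Lessard, L. Lyapunov functions for first-order methods: Tight automated convergence guarantees. In \emph{ICML}, 2018.

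\bibitem[Willems(1972)]{willems}
Willems, J.~C. Dissipative dynamical systems Part I: General theory. \emph{Archive for Rational Mechanics and Analysis}, 45(5), 1972.

\bibitem[Yang et~al.(2026)]{yang}
Yang, Y., Dai, X., Deng, W., Shi, Y., Xu, F., and Wu, T. No universal remainder rate for Chambolle--Dossal acceleration. arXiv:2609.31557, 2026.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Lemma \ref{lem:window}}\label{app:window}
The claim is trivial if $E_n=0$. Otherwise we rescale so that $E_n=1$. Then $0\le K_k\le1$ for $k\ge n$, and $\Delta\le1$.

\paragraph{Variation of the kinetic energy.}
By \eqref{eq:energy}, $\sum_I\norm{\nabla f(x_{k+1})}^2\le2\Delta$. Convexity gives $f(x_{k+1})-f(x_k)\le\norm{\nabla f(x_{k+1})}\,\norm{v_{k+1}}$, and so
\[
\sum_{k\in I}\big(f(x_{k+1})-f(x_k)\big)_+\le2\sqrt{\ell\Delta}.
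\]
The downward variation of $f(x_k)$ exceeds its upward variation by at most $1$. Also $K_{k+1}-K_k\le f(x_k)-f(x_{k+1})$. Therefore
\begin{equation}\label{eq:var}\tag{S1}
\sum_{k\in I}(K_{k+1}-K_k)_+\le1+2\sqrt{\ell\Delta}\le3\sqrt\ell,\qquad
\sum_{k\in I}|K_{k+1}-K_k|\le3+4\sqrt{\ell\Delta}.
\end{equation}

\paragraph{The case $s=\bar r$.}
Fix any $\eta\in(0,\varepsilon)$. The blocks that meet $I$ have length at most some $w=o(\sqrt n)$. On a block contained in $I$, replacing $r_k$ by its block average changes $\sum r_kK_k$ by at most $Mw$ times the variation of $K_k$ on that block. At most two blocks are only partly contained in $I$. By \eqref{eq:var},
\[
\Big|\sum_{k\in I}(r_k-\bar r)K_k\Big|\le o(\ell)+Mw\big(5+4\sqrt{\ell\Delta}\big)=o(1)(\ell+n\Delta),
\]
where we used $\sqrt{n\ell\Delta}\le\ell+n\Delta$. This proves \eqref{eq:window} for large $n$.

\paragraph{The case $s=\sigma$.}
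We will choose $\eta$ with $M\sqrt\eta\le\varepsilon$. If $\Delta>\sqrt\eta$, then $\sigma\sum_IK_k\le M\eta n\le\varepsilon n\Delta$, and \eqref{eq:window} is immediate. So assume $\Delta\le\sqrt\eta$.

Fix an integer $m\ge2$. Split $I$ into $m$ consecutive intervals whose lengths differ by at most one, split each of these in the same way, and continue for $m$ generations. For large $n$, every child $J'$ of an interval $J$ has $|J'|\le2|J|/m$. Put $K_J^*=\max_{k\in J}K_k$. The sum of $|J|K_J^*$ over a generation lies in $[0,\ell]$ and does not increase from one generation to the next. Hence one of the generations $0,\dots,m-1$, which we call $\mathcal G$, satisfies
\begin{equation}\label{eq:pigeon}\tag{S2}
\sum_{J\in\mathcal G}\ \sum_{J'\text{ child of }J}|J'|\,(K_J^*-K_{J'}^*)\le\frac\ell m .
\end{equation}

Fix $J\in\mathcal G$ and $0<\lambda<K_J^*$. The set $\{k\in J:K_k<\lambda\}$ consists of an initial run and a final run, either of which may be empty, and some interior runs.

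Lemma~\ref{lem:excursion} applies to each interior run. The number of these is at most the number $N_J(\lambda)$ of pairs $k,k+1\in J$ with $K_k<\lambda\le K_{k+1}$. The initial and final runs are covered by the children with $K_{J'}^*<\lambda$ and at most two other children. Each of their indices contributes at most $1$ to the sum below. Consequently,
\[
\sum_{k\in J:\,K_k<\lambda}(\lambda-3K_k)\le2N_J(\lambda)+|J|\Big(\sqrt\eta+2M\eta+\frac4m\Big)+\sum_{J'\text{ child of }J}|J'|\,\one_{K_{J'}^*<\lambda}.
\]
Let $\mathcal E_J$ be the quantity in Lemma~\ref{lem:cube} for $X=K_k$ with $k$ uniform on $J$. The integral of $N_J$ over $\lambda$ is the upward variation of $K_k$ on $J$. Integrate the last display over $(0,K_J^*)$ and sum over $\mathcal G$. By \eqref{eq:var} and \eqref{eq:pigeon},
\[
\sum_{J\in\mathcal G}|J|\,\mathcal E_J\le\ell\rho,\qquad\rho:=\frac6{\sqrt\ell}+\sqrt\eta+2M\eta+\frac5m .
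\]

Let $\sigma_J$ be the statistic $\sigma$ of the empirical distribution of $(r_k)_{k\in J}$. Apply Lemma~\ref{lem:cube} to the events $\{r_k>u\}$ and integrate over $u\in[0,M]$. This gives
\[
\sum_{k\in J}r_kK_k\ge\sigma_J\sum_{k\in J}K_k-M|J|\sqrt{\mathcal E_J}.
\]
For fixed $m$ and $\eta$, all our intervals lie in $[n,2n]$ and have length at least a fixed positive multiple of $n$. Each is a difference of two initial segments of the schedule, so their empirical distributions converge to $\nu$. Thus $\max_J|\sigma_J-\sigma|\to0$, where the maximum is over all generations and does not depend on the trajectory. Summing over $\mathcal G$ and using Cauchy--Schwarz, we get
\[
\sum_{k\in I}r_kK_k\ge\sigma\sum_{k\in I}K_k-\ell\big(M\sqrt\rho+o(1)\big).
\]
It remains to choose $m$ large, $\eta$ small, and then $n_0$ large.\qed

\section{Proof of Lemma \ref{lem:construct}}\label{app:construct}

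\paragraph{The curve.}
Choose $b$ with $a<b<\min\{\frac12,1-\gamma\}$. Take a smooth nonnegative function on $\R$, supported in an interval of length $H$, such that both it and its derivative have $L^2$ norm $1$. Let $\chi(u)\in L^2(\R)$ be its translate by $u$. Then $\ip{\chi(u)}{\chi(u')}\in[0,1]$, and this product vanishes when $|u-u'|\ge H$. Integration by parts gives
\[
-\ip{\chi''(u)}{\chi(u')}=\ip{\chi'(u)}{\chi'(u')},\qquad
-\ip{\chi'''(u)}{\chi'(u')}=\ip{\chi''(u)}{\chi''(u')}.
\]
There are constants $\varepsilon_0,c_0>0$ such that
\begin{equation}\label{eq:corr}\tag{S3}
\ip{\chi''(u)}{\chi''(u')}\ge c_0\ \text{ if }|u-u'|\le\varepsilon_0,\qquad
\ip{\chi'(u)}{\chi'(u')}\le1-c_0\ \text{ if }|u-u'|\ge\varepsilon_0 .
\end{equation}
The first bound follows from continuity. The second follows from Cauchy--Schwarz and compactness, since a nonzero function with compact support differs from each of its proper translates.

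Put $A=t^{-p/2}$, $\omega_1=at^{a-1}$ and $\omega_2=bt^{b-1}$. Each of $t^{-1},\omega_1,\omega_2,t^{-1/2}$ is of smaller order than the next. In $L^2(\R)\oplus L^2(\R)$, define
\[
X(t):=\Big(\frac A{\omega_1}\,z(t^a)\,\chi(t^{a/2}),\ \ \frac A{\omega_2}\,h(t^a)\,\chi(t^b)\Big).
\]
In each component, the fastest phase dominates the derivatives. For $0\le i\le4$,
\begin{equation}\label{eq:deriv}\tag{S4}
X^{(i)}(t)=A\Big(\omega_1^{i-1}\big[z^{(i)}(t^a)\chi(t^{a/2})+o(1)\big],\ \ \omega_2^{i-1}\big[h(t^a)\chi^{(i)}(t^b)+o(1)\big]\Big),
\end{equation}
where the errors tend to zero in norm.

\paragraph{The sampling times.}
If we sampled $X$ at integer times, jumps in $r_k$ would cause jumps in the slopes. We absorb them in the sampling times instead. Start from a large index $k_1$ with $t_{k_1}=k_1$ and $d_{k_1}=1$, and set
\[
\alpha_k:=\omega_2(k)(1-d_k),\qquad d_{k+1}:=\beta_kd_k+\alpha_k,\qquad t_{k+1}:=t_k+d_{k+1}.
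\]
Then $1-d_{k+1}=r_k/k+(\beta_k-\omega_2(k))(1-d_k)$. We claim that $0\le1-d_k\le2M/(k\omega_2(k))$. Indeed, this bound at step $k$ gives $0\le 1-d_{k+1}\le2M/(k\omega_2(k))-M/k$, while the bound itself decreases by only $O(k^{-1-b})$ per step. It follows that
\begin{equation}\label{eq:clock}\tag{S5}
d_k=1+O(k^{-b}),\qquad\alpha_k=O(1/k),\qquad d_{k+1}-d_k=O(1/k),\qquad\alpha_{k+1}-\alpha_k=O(\omega_2(k)/k).
\end{equation}
Moreover $t_k=k+O(k^{1-b})$, so $t_k^a-k^a\to0$.

Set $x_k=X(t_k)$, and define $g_{k+1}$ by property (i). In terms of divided differences, $v_k=d_kX[t_{k-1},t_k]$ and
\[
g_{k+1}=-d_{k+1}(d_k+d_{k+1})X[t_{k-1},t_k,t_{k+1}]-\alpha_kX[t_{k-1},t_k].
\]
A divided difference of order $i$ is an average of $X^{(i)}/i!$. Hence \eqref{eq:deriv} and \eqref{eq:clock} give the following estimates, in which all functions are evaluated at $t=t_k$ with the arguments shown in \eqref{eq:deriv}:
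\begin{align}
v_k&=A\big[(z'\chi,\ h\chi')+o(1)\big],\tag{S6}\label{eq:v}\\
g_k&=-A\big(\omega_1[z''\chi+o(1)],\ \omega_2[h\chi''+o(1)]\big),\tag{S7}\label{eq:g}\\
g_{k+1}-g_k&=-A\omega_2^2\big[(0,\ h\chi''')+o(1)\big].\tag{S8}\label{eq:dg}
\end{align}
For \eqref{eq:dg}, consecutive second divided differences differ by $3+o(1)$ times a third divided difference. All remaining terms are $O(A\omega_2/k)=o(A\omega_2^2)$ by \eqref{eq:clock}.

\paragraph{The values.}
Write $K_k=\frac12\norm{v_k}^2$, and define
\[
\phi_k:=-K_k+\sum_{j\ge k}\Big((1-\beta_j^2)K_j+\tfrac12\norm{g_{j+1}}^2\Big).
\]
By \eqref{eq:v}, $K_j=j^{-p}(\kappa(j^a)+o(1))$. By \eqref{eq:g} and $b<\frac12$, we have $\norm{g_{j+1}}^2=o(j^{-p-1})$. The $j$th summand is therefore $j^{-p-1}(2r_j\kappa(j^a)+o(1))$. Summation by parts and the definition of $p$ show that the series equals $k^{-p}(1+o(1))$. Thus
\begin{equation}\label{eq:phi}\tag{S9}
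\phi_k=A^2\big(1-\kappa+o(1)\big),\qquad\ip{g_k}{x_k}=A^2\big(h^2-zz''+o(1)\big).
\end{equation}
The inequalities \eqref{eq:profile} hold with a uniform margin by periodicity, so (ii) follows. Expanding $\norm{\beta_kv_k}^2=\norm{v_{k+1}+g_{k+1}}^2$ also gives the exact identity $\phi_{k+1}-\phi_k=\ip{g_{k+1}}{v_{k+1}}$.

\paragraph{Nearby pairs.}
The last identity implies
\[
B_{jk}=\sum_{k<i\le j}\ip{g_i-g_k}{v_i}\quad(j>k),\qquad
B_{jk}=\sum_{j<i\le k}\ip{g_k-g_i}{v_i}\quad(j<k).
\]
In both cases, $B_{jk}$ is a sum of terms $\ip{g_{l+1}-g_l}{v_i}$ with $i$ and $l$ between $j$ and $k$. If $j,k$ are large and $|t_j^b-t_k^b|\le\varepsilon_0$, every such term is positive by \eqref{eq:corr}, \eqref{eq:v}, \eqref{eq:dg} and $\min h>0$. Hence $B_{jk}\ge0$ for these pairs. Since $\gamma<1-b$, they include all pairs with $|j-k|\le k^\gamma$ and $k$ large. This proves (iii).

\paragraph{The remaining pairs.}
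From now on the profile is convex. Let $j,k$ be large with $|t_j^b-t_k^b|>\varepsilon_0$.

Suppose first that $|t_j^{a/2}-t_k^{a/2}|\le H+1$. Then $t_j/t_k\to1$ uniformly, so $A$, $\omega_1$ and $\omega_2$ agree at the two times up to factors $1+o(1)$. Write $z_k=z(t_k^a)$ and $\vartheta=\ip{\chi(t_j^{a/2})}{\chi(t_k^{a/2})}\in[0,1]$. By \eqref{eq:g} and \eqref{eq:phi},
\[
\frac{B_{jk}}{A^2}=U(z_j)-U(z_k)-U'(z_k)(\vartheta z_j-z_k)+h^2\big(1-\ip{\chi'(t_j^b)}{\chi'(t_k^b)}\big)+o(1).
\]
The first three terms total at least $U(z_j)-U(\vartheta z_j)$, which is nonnegative because $U$ is convex and minimal at $0$. The fourth is at least $h^2c_0$. So $B_{jk}>0$.

If instead $|t_j^{a/2}-t_k^{a/2}|>H+1$, then $|t_j^b-t_k^b|>H+1$ as well. Both phases change by $o(1)$ per step. Hence $x_j$ is orthogonal to $x_{k-2}$, $x_{k-1}$ and $x_k$, and therefore to $g_k$. Then $B_{jk}=\phi_j+\ip{g_k}{x_k}-\phi_k\ge0$ by (ii).

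We conclude that there is $k_0\ge k_1+3$ such that $B\ge0$ on all indices $k\ge k_0$ together with $\star$.

\paragraph{Starting from rest.}
Keep $x_k$ for $k\ge k_0-2$, and set $x_k=0$ for $-1\le k<k_0-2$. For $1\le k<k_0$, define $g_k$ by (i) and set $\phi_k=0$. Call these indices \emph{early}. A fixed compactly supported vector is orthogonal to all but finitely many $x_j$ and $g_j$. Together with (ii) and the boundedness of $\phi_k$, this shows that the numbers $B_{jk}$ involving an early index are bounded below. We make them nonnegative by adding one scalar coordinate.

Put $\hat v_0=0$, and for $1\le k\le k_0$ put
\[
\hat g_k:=k_0+1-k,\qquad\hat v_k:=\beta_{k-1}\hat v_{k-1}-\hat g_k<0 .
\]
Let $\hat x_{-1}=\hat x_0>\hat x_1>\dots>\hat x_{k_0}=0$ have the increments $\hat v_k$. Set $\hat x_k=0$ for $k>k_0$. Set $\hat g_{k_0+1}=\beta_{k_0}\hat v_{k_0}\le0$, and $\hat g_k=0$ for all later $k$. These scalars satisfy (i) at every step.

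Choose a continuous, strictly increasing function on $[0,\infty)$ that takes the value $\hat g_k$ at $\hat x_k$ for $1\le k\le k_0$. Let $\hat\phi$ be its integral from $0$, extended by $+\infty$ on the negative axis. Then $\hat g_k\in\partial\hat\phi(\hat x_k)$ for all $k\ge1$, and $0\in\partial\hat\phi(0)$. So the numbers $\hat B_{jk}$ formed with the values $\hat\phi(\hat x_k)$ are nonnegative. By strict convexity, they are positive when $j\ne k$ and one of the two indices is early. They take only finitely many values.

Finally, consider the points $(x_k,R\hat x_k)$, slopes $(g_k,R\hat g_k)$ and values $\phi_k+R^2\hat\phi(\hat x_k)$. Their convexity gaps are $B_{jk}+R^2\hat B_{jk}$, and all of these are nonnegative for large $R$. By (i) and \eqref{eq:moreau}, the points are the iterates of \eqref{eq:nag}, started from rest, on a convex $1$-smooth function $f$ with minimum $f(0)=0$. The added coordinate and its slope vanish for $k>k_0+1$. Hence (ii) and \eqref{eq:moreau} give $f(x_k)\ge ck^{-p}$ for all large $k$.\qed

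\end{document}
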